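\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\cT}{\mathcal T}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\textsc{Opt}}

\begin{document}
\begin{frontmatter}

\title{A PTAS for Complex-demand Scheduling with Local and Steady Users over an Unbounded Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In complex-demand scheduling, every user offers alternative complex-valued demands for power. At most one demand per user is served, the magnitude of the load must respect a capacity in each of $m$ time slots, and the total utility is maximized. Khonji, Karapetyan, Elbassioni and Chau gave a PTAS for demands in the first quadrant when $m$ is a constant. We give a deterministic PTAS in which $m$ is part of the input, for first-quadrant instances whose users are local or steady. The demands of a local user lie in a window of constantly many slots and are otherwise arbitrary. A steady user offers any number of constant demands over one interval of any length, and these must make an angle of at most a fixed $\psi<\frac\pi2$ with all other demands. The result contains both the constant-horizon theorem and the existence of a PTAS for unsplittable flow on a path. The angle condition is sharp: for $\psi=\frac\pi2$ there is no PTAS unless P${}={}$NP, even if every user has a single constant demand. For local and steady users at that angle, we obtain a $(1-\epsilon)$-approximation that exceeds the capacities by a factor of at most $1+\epsilon$.
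\end{abstract}

\begin{keyword}
Approximation Schemes \sep Scheduling \sep Smart Grid \sep Unsplittable Flow
\end{keyword}
\end{frontmatter}

\section{Introduction}

When an alternating current grid cannot supply every request, its operator has to choose which loads to serve. A load draws active and reactive power, which are written as the two parts of a complex number, and the generator limits the magnitude of the sum of these numbers. The choice is therefore a packing problem with one quadratic constraint per time slot.

Khonji, Karapetyan, Elbassioni and Chau~\cite{KKEC} formalized this as the complex-demand scheduling problem (CSP). Their main theorem is a polynomial-time approximation scheme (PTAS) for demands in the first quadrant and a constant number $m$ of slots. The scheme enumerates sets of $8m/\epsilon$ demands, so it is no longer polynomial when the horizon grows. For general $m$ and demands that are constant in time, they replace each demand by its magnitude. This costs a factor $\cos\frac\phi2$, where $\phi$ is the largest angle between two demands, and does not lead to an approximation scheme.

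Some restriction is needed once $m$ is unbounded. If a user may choose between two unrelated intervals, the problem is APX-hard already for unit demands and capacities~\cite{Spieksma}. If a demand may vary freely over a long interval, the problem contains maximum independent set, with one slot per edge.

We allow two kinds of users in the same instance. A \emph{local} user has all the freedom of the original model within its own window of at most $w$ slots. A \emph{steady} user has one interval of arbitrary length and any number of constant power levels for it, like a vehicle that can charge at one of several rates while parked. Let $\psi$ bound the angle between a steady demand and any other demand. For first-quadrant demands and $m$ part of the input, we prove the following.

\begin{itemize}
\item For all fixed $w$ and $\psi<\frac\pi2$ there is a deterministic PTAS that respects the capacities exactly (Theorem~\ref{thm:main}).
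\item For $\psi=\frac\pi2$ there is no PTAS unless P${}={}$NP, even when all capacities are equal and every user has one constant demand (Theorem~\ref{thm:hard}).
\item For fixed $w$ and $\psi=\frac\pi2$, a $(1-\epsilon)$-approximation is possible if the capacities may be exceeded by a factor $1+\epsilon$ (Theorem~\ref{thm:bi}).
\end{itemize}

If $m$ is a constant, all users are local and the angle condition is empty. Theorem~\ref{thm:main} thus contains the main theorem of~\cite{KKEC}, although its polynomial has a larger degree. If all users are steady, the first two results show that a PTAS exists for every fixed $\phi<\frac\pi2$ and, unless P${}={}$NP, not for $\phi=\frac\pi2$.

The algorithm is a dynamic program over intervals. Its difficulty is that many small demands, of very different lengths, can cross the boundary of an interval, and the errors made in summarizing them add up along the recursion. We reserve a thin layer of capacity and fill it by a linear program. The dual prices of that program bound what any other small demand can add to the utility. With this bound, we can afford to discard the small demands in the few regions where the errors grow too large.

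Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} fixes the notation. Sec.~\ref{sec:ptas} presents the PTAS, Sec.~\ref{sec:right} treats the right angle, and Sec.~\ref{sec:concl} concludes.

\section{Related work}\label{sec:related}

With one slot, CSP is the complex-demand knapsack problem of Yu and Chau~\cite{YC}. In the first quadrant it has a PTAS~\cite{CEK} but no FPTAS unless P${}={}$NP~\cite{Woeginger,YC}. The PTAS extends to a constant number of quadratic constraints of low cp-rank~\cite{EN}, and to CSP with constant $m$~\cite{KKEC}. Covering and submodular variants with one constraint are studied in~\cite{NEKK}. For a constant number of linear constraints, Bringmann, Kulik and W\k{e}grzycki~\cite{BKW} recently lowered the exponent of the classical PTAS~\cite{FC}. None of these schemes is polynomial for an unbounded number of constraints.

With one real, constant demand per user, CSP is unsplittable flow on a path (UFP). Grandoni, M\"omke and Wiese~\cite{GMW} gave a PTAS for UFP, which is the closest earlier result for unbounded $m$. Theorem~\ref{thm:main} extends it to complex demands, to several demands per user and to local users, and our proof does not use it. Karapetyan et al.~\cite{KEKC} gave a quasi-polynomial scheme for a generalization of UFP motivated by power networks, assuming data in a quasi-polynomial range. We know of no earlier PTAS for complex demands and unbounded $m$, even with one constant demand per user.

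If the alternatives of a user may have different intervals, the real-valued problem is bag-UFP. It has an $O(\log n/\log\log n)$-approximation~\cite{GIU} and an approximation scheme with parameter $m$~\cite{DGK}. It remains APX-hard when the alternatives are the shifts of one interval within a time window~\cite{AGHTW}.

Several of our tools are known. Creating slack by deleting part of an optimal solution, and decomposing the path by the amount of slack, comes from the work on UFP~\cite{GMWZ,GMW}. We choose the deleted part by the covering argument of Bar-Noy et al.~\cite{BarNoy}. LP duality was used in approximation schemes for UFP by Batra et al.~\cite{Batra}. Lemma~\ref{lem:menu} combines partial enumeration~\cite{FC,PR} with the representative solutions of~\cite{BKW}. Lemma~\ref{lem:round} uses a randomly shifted dissection as in~\cite{Arora} and a stopping rule of Calder\'on--Zygmund type.

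\section{Problem Definitions and Notations}\label{sec:model}

\subsection{Complex-demand Scheduling Problem}

The horizon is $\cT=\{1,\dots,m\}$, and slot $t$ has capacity $C_t\ge0$. User $k$ has a set $D_k$ of demands. Demand $i$ has a utility $u_i>0$, an interval $T_i\subseteq\cT$, and values $s_i(t)\in\mathbb C$ that vanish outside $T_i$. Throughout, all values lie in the first quadrant. We identify them with vectors in $\RR^2_+$, compare vectors coordinatewise, and write $\one=(1,1)$. Note that $0\le v\le v'$ implies $|v|\le|v'|$.

The data are rational, and we scale them so that the values have integer coordinates. Let $N$ be the number of demands and $L$ the length of the input.

A \emph{selection} is a set $S$ of demands with at most one from each user. Its utility is $u(S)=\sum_{i\in S}u_i$ and its load is $s(S,t)=\sum_{i\in S}s_i(t)$. The problem is
\[
\text{(CSP)}\qquad \OPT=\max\bigl\{u(S): S\text{ a selection},\ |s(S,t)|\le C_t\text{ for all }t\in\cT\bigr\}.
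\]

\begin{definition}
An instance is \emph{$(w,\psi)$-regular} if its users are partitioned into local and steady users, each user $k$ has an interval $W_k$, and the following hold.
\begin{enumerate}
\item If $k$ is local, then $|W_k|\le w$ and $T_i\subseteq W_k$ for all $i\in D_k$.
\item If $k$ is steady, then every $i\in D_k$ has $T_i=W_k$ and takes a constant value $s_i$ on $T_i$.
\item For every demand $i$ of a steady user, every demand $j$ and every slot $t$,
\begin{equation}\label{eq:angle}
\langle s_i,s_j(t)\rangle\ge\cos\psi\cdot|s_i|\,|s_j(t)|.
\end{equation}
\end{enumerate}
\end{definition}

By the triangle inequality, \eqref{eq:angle} remains true when $s_j(t)$ is replaced by a sum of values. For $\psi=\frac\pi2$ it always holds.

The \emph{size} $d_i$ of a steady demand is the sum of the two coordinates of $s_i$, so $|s_i|\le d_i\le\sqrt2|s_i|$. We write $d(S,t)$ for the total size of the steady demands in $S$ whose interval contains $t$. We write $S(k)$ for the demand of user $k$ in a selection $S$. If there is none, $S(k)$ is a \emph{null demand} of size and utility zero. For a vector $y$ and an index set $J$, put $y(J)=\sum_{j\in J}y_j$.

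\subsection{Approximation Algorithms and Splitting Trees}

A selection $S$ is an \emph{$(\alpha,\beta)$-approximation} if $u(S)\ge\alpha\OPT$ and $|s(S,t)|\le\beta C_t$ for all $t$. A PTAS finds a $(1-\epsilon,1)$-approximation in polynomial time for each fixed $\epsilon\in(0,1)$.

Let $Q$ be an interval and $\emptyset\ne P\subseteq Q$. The \emph{gaps} of $(Q,P)$ are the maximal intervals of $Q\setminus P$. A \emph{splitting tree} of $(Q,P)$ is built recursively from the root $Q$. An interval $I$ that meets $P$ is a \emph{node}. It receives a split slot $p\in I\cap P$, and its children are the maximal intervals of $I\setminus\{p\}$. The recursion stops at the gaps.

A user $k$, and each of its demands, is \emph{split} at the node $(I,p)$ if $p\in W_k\subseteq I$. In a splitting tree of $(\cT,\cT)$, every user is split at exactly one node. The \emph{neighbors} of an interval are the at most two slots adjacent to it.

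\begin{fact}\label{fact:two}
Suppose that, in a family of intervals with nonnegative weights, every interval contains a slot that is covered by total weight at most $b$. Then every slot is covered by total weight at most $2b$.
\end{fact}

Indeed, an interval through $t$ contains the nearest such slot at or to the left of $t$, or the nearest one at or to the right of $t$.

\section{CSP with an Unbounded Number of Time Slots}\label{sec:ptas}

Fix $w\ge1$, $\psi<\frac\pi2$ and $\epsilon\in(0,1)$. We use the constants
\begin{gather*}
\eta=1/\lceil6/\epsilon\rceil,\quad \nu=4/\eta+1,\quad \kappa=\lceil46\sec\psi\rceil,\quad B=5\nu\kappa,\quad K=\nu\kappa B,\\
c=\lceil\log_2(6K^2/\eta^2)\rceil,\quad q_0=2^{c+1}(2K+1),\quad q=2q_0+7K+3w^2+1.
\end{gather*}
Then $B\ge11$ and $B^2=5K\ge4K+4$, and $q$ is polynomial in $w$, $1/\epsilon$ and $\sec\psi$. With $D$ the total size of all steady demands, the set of \emph{levels} is
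\[
\Lambda=\{0\}\cup\{B^j/\kappa: j\in\ZZ_{\ge0},\ B^j\le D\}.
\]

\subsection{Two Subroutines}

The first subroutine handles a constant number of linear constraints without knowing their right-hand sides.

\begin{lemma}\label{lem:menu}
Suppose every demand has a vector $a_i\in\ZZ^r_{\ge0}$, with entries of $O(L)$ bits. In time $L^{O(r/\eta)}$ one can compute a list of selections such that, for every selection $S$, some listed $M$ has $\sum_{i\in M}a_i\le\sum_{i\in S}a_i$ and $u(M)\ge(1-\eta)u(S)$.
\end{lemma}

\begin{proof}
Let $h=2r/\eta$, and list all selections with at most $h$ demands. Next consider every selection $H$ with $h$ demands, and every vector $b\le\sum_ia_i$ whose coordinates are zero or nonnegative integer powers of $1/(1-\eta)$. Take the demands whose user is absent from $H$ and whose utility is at most $\min_{i\in H}u_i$. Over these, find an optimal vertex of
\[
\max\Bigl\{\sum_iu_ix_i:\ \sum_ia_ix_i\le b,\ \ x(D_k)\le1\text{ for all }k,\ \ x\ge0\Bigr\},
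\]
and list $H\cup\{i:x_i=1\}$.

The number of positive variables of a vertex is at most $r$ plus the number of tight user constraints. A tight user constraint contains either a variable equal to one or at least two fractional variables. Hence the number $f$ of fractional variables satisfies $f\le r+f/2$, so $f\le2r$.

If $|S|>h$, let $H$ consist of its $h$ most valuable demands. Choose $b$ between $(1-\eta)\sum_{i\in S\setminus H}a_i$ and $\sum_{i\in S\setminus H}a_i$. The program has value at least $(1-\eta)u(S\setminus H)$, and its fractional variables contribute at most $2r\,u(H)/h=\eta u(H)$. The listed selection has both properties.
\end{proof}

We use this lemma to \emph{pool} the local users. For each slot $t$, take the local users whose window starts at $t$. Apply the lemma to their values on $[t,t+w-1]\cap\cT$, so that $r\le2w$. Replace these users by one local user with this window, whose demands are the nonempty listed selections.

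The pooled instance is $(w,\psi)$-regular and has length $L^{O(w/\eta)}$. Its optimum is at least $1-\eta$ times the original one, and its selections translate back with the same load and utility. From now on $N$ and $\OPT$ refer to the pooled instance, in which \emph{every slot lies in the windows of at most $w$ local users}.

The second subroutine fills a thin layer of capacity and prices it. Call a steady demand $i$ \emph{eligible} for $(Q,\lambda)$ if $T_i\subseteq Q$ and $d_i\le\lambda$. Null demands are always eligible.

\begin{lemma}\label{lem:price}
Given an interval $Q$ and $\lambda\in\Lambda$, one can compute in polynomial time a selection $F$ of eligible demands and prices $y\in\RR^Q_+$ such that:
\begin{enumerate}
\item[(P1)] $d(F,t)\le5\lambda$ for all $t$, and $d(F,t)\ge\lambda$ whenever $y_t>0$;
\item[(P2)] for every steady user $k$ with $W_k\subseteq Q$, the demand $F(k)$ maximizes $u_i-d_i\,y(W_k)$ among the eligible demands of $k$.
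\end{enumerate}
\end{lemma}

\begin{proof}
Consider the steady users with $W_k\subseteq Q$ and their eligible demands, including the null ones. Maximize $\sum_iu_ix_i$ over $x\ge0$, subject to $\sum_{i:t\in T_i}d_ix_i\le\lambda$ for $t\in Q$, and to the variables of each user summing to one. Let $x$ be optimal, and let $y$ be optimal dual multipliers of the slot constraints. By complementary slackness, every demand with $x_i>0$ is a maximizer in (P2), and every slot with $y_t>0$ is tight.

For each user, call a smallest demand in the support of $x$ \emph{low} and a largest one \emph{high}. The low demands have total size at most $\lambda$ at every slot. The high demands have total size at least $\lambda$ at every slot with $y_t>0$. Let $U$ be an inclusion-minimal set of users whose high demands still have the latter property.

By minimality, the interval of each user in $U$ contains a slot where the high demands of $U$ have total size less than $2\lambda$. By Fact~\ref{fact:two}, they have total size at most $4\lambda$ everywhere. Let $F$ consist of the high demands of $U$ and the low demands of the other users.
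\end{proof}

We fix one output for each pair $(Q,\lambda)$ and denote its selection by $F_{Q,\lambda}$.

\subsection{PTAS for $\psi<\frac\pi2$}

Let $V$ consist of all values $s_i(t)$ and all vectors $\frac\lambda N(a,b)$ with $\lambda\in\Lambda$ and $a,b\in\{0,\dots,7N^2\}$. A \emph{box} is a function on $\cT$ that equals some $v\in V$ on an interval and vanishes elsewhere. A \emph{profile} is a sum of at most $q$ boxes.

A \emph{state} is a triple $(I,f,F)$, where $I$ is an interval, $f$ is a profile, and $F$ is either empty or one of the selections $F_{Q,\lambda}$. The profile bounds the load already committed on $I$. The selection $F$ gives each steady user a default demand, for which room has already been reserved. A \emph{move} from this state consists of:
\begin{itemize}
\item a decision either to \emph{keep}, setting $F'=F$ and $\rho=0$, or to \emph{reset} to a level $\lambda\in\Lambda$, setting $F'=F_{I,\lambda}$ and $\rho=5\lambda$;
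\item a slot $p\in I$ and a selection $M$ for the local users split at $(I,p)$;
\item two profiles $g$ and $f'$ such that
\begin{align}
f(t)+\rho\one+g(t)+s(M,t)&\le f'(t)\qquad\text{for all }t\in I,\label{eq:dom}\\
|f'(p)|&\le C_p.\label{eq:cap}
\end{align}
\end{itemize}
The successors of the move are the states $(I',f',F')$, where $I'$ ranges over the maximal intervals of $I\setminus\{p\}$.

The \emph{output} of a move is defined as follows. For a steady user $k$ split at $(I,p)$, the \emph{gain} of $i\in D_k$ is $u_i-u_{F'(k)}$. Among the demands of positive gain, we compute a selection $G$ with $s(G,t)\le g(t)$ on $I$ whose total gain is at least $1-\eta$ times the best possible.

Lemma~\ref{lem:menu} provides such a selection. Indeed, $I$ splits into at most $2q+1$ intervals on which $g$ is constant. All the demands in question contain $p$, so on each of these intervals it suffices to test the slot nearest to $p$. We apply the lemma with $r\le4q+2$ and with gains as utilities, and take the best listed selection that passes the tests.

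The output consists of $M$, of $G$, and of the default $F'(k)$ of every steady user $k$ that is split at $(I,p)$ and absent from $G$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1.}
\begin{enumerate}
\item Pool the local users and compute all selections $F_{Q,\lambda}$.
\item Process the states by increasing $|I|$. The value of a state is the maximum, over its moves, of the utility of the output plus the values of the successors. It is $-\infty$ if there is no move.
\item Starting from $(\cT,0,\emptyset)$, follow the maximizing moves and return the union of their outputs.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:main}
Let $w\ge1$, $\psi<\frac\pi2$ and $\epsilon\in(0,1)$. On $(w,\psi)$-regular first-quadrant instances with any number of time slots, Algorithm~1 computes a $(1-\epsilon,1)$-approximation in time $L^{\mathrm{poly}(w,1/\epsilon,\sec\psi)}$.
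\end{theorem}

\begin{proof}
Let $L'=L^{O(w/\eta)}$ be the length after pooling. There are $(L')^{O(q)}$ states and moves, and each output takes time $(L')^{O(q/\eta)}$. This gives the running time.

A \emph{plan} is a choice of a move at $(\cT,0,\emptyset)$ and, recursively, at all successors. Its pairs $(I,p)$ form a splitting tree of $(\cT,\cT)$. Each user is split once, so the outputs of a plan are disjoint and their union is a selection. The algorithm finds a plan of maximum utility.

Every plan is feasible. Fix a slot $t$. The demands that are active at $t$ are output on the path from the root to the node with split slot $t$. At each node of this path, $G$ and $M$ contribute at most $g(t)+s(M,t)$. By (P1), all defaults that stem from one reset together contribute at most the amount $\rho\one$ added at that reset. Applying \eqref{eq:dom} along the path bounds the load by $f'(t)$ at the last node, and \eqref{eq:cap} applies.

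By Lemma~\ref{lem:plan} below, some plan has utility at least $(1-5\eta)\OPT$. Together with the loss from pooling, the ratio is at least $1-6\eta\ge1-\epsilon$.
\end{proof}

The rest of this section constructs that plan. The construction is used only in the analysis.

\subsection{Creating Slack}

The next lemma is the only place where the angle condition is needed.

\begin{lemma}\label{lem:slack}
There are a selection $S$ with $u(S)\ge(1-\eta)\OPT$ and levels $\lambda(t)\in\Lambda$ such that, for every slot $t$:
\begin{enumerate}
\item[(S1)] $|s(S,t)|+16\lambda(t)\le C_t$;
\item[(S2)] among the steady demands of $S$ that contain $t$, at most $K$ have size greater than $\lambda(t)$, and the others have total size at most $K\lambda(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S^*$ be optimal and let $E$ be its set of steady demands. Define
\[
\sigma_t=\max\Bigl\{\sigma\ge0:\sum_{i\in E:\,t\in T_i}\min\{d_i,\sigma\}\ge\nu\sigma\Bigr\},
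\]
and let $\lambda(t)$ be the largest level with $\kappa\lambda(t)\le\sigma_t$.

If fewer than $\nu$ demands of positive size in $E$ contain $t$, then $\sigma_t=\lambda(t)=0$ and (S2) is clear. Otherwise $1\le\sigma_t\le D$, because sizes are integers. Then $\kappa B\lambda(t)>\sigma_t$, and so
\[
\sum_{i\in E:\,t\in T_i}\min\{d_i,\lambda(t)\}\le\sum_{i\in E:\,t\in T_i}\min\{d_i,\kappa B\lambda(t)\}<K\lambda(t).
\]
Thus (S2) holds for every subset of $S^*$.

\emph{A cheap cover.} Call $R\subseteq E$ a cover if $d(R,t)\ge\sigma_t$ for all $t$. We find one by the method of~\cite{BarNoy}. Start with $A_1=\emptyset$. If $A_j$ is not a cover, choose a slot $t_j$ with the largest deficit $r_j=\sigma_{t_j}-d(A_j,t_j)$. Put $c_j(i)=\min\{d_i,r_j\}$ for $i\in E\setminus A_j$ with $t_j\in T_i$, and $c_j(i)=0$ otherwise. Since $0<r_j\le\sigma_{t_j}$,
\[
c_j(E)\ge\frac{r_j}{\sigma_{t_j}}\bigl(\nu\sigma_{t_j}-d(A_j,t_j)\bigr)\ge(\nu-1)r_j.
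\]
Choose the largest $z_j\ge0$ such that $\sum_{h\le j}z_hc_h(i)\le u_i$ for all $i\in E$. Form $A_{j+1}$ by adding one demand with $c_j(i)>0$ for which equality holds. Once a cover is reached, examine its demands in reverse order of insertion, and delete each one whose removal leaves a cover. Let $R$ be the result.

Fix $j$, put $R_j=R\setminus A_j$, and let $i\in R_j$. When $i$ was examined, the current cover contained $A_j\cup R_j$. As $i$ was not deleted, some $t\in T_i$ has
\[
d(R_j\setminus\{i\},t)<\sigma_t-d(A_j,t)\le r_j.
\]
With sizes truncated at $r_j$, the set $R_j$ therefore has weight at most $2r_j$ at $t$. Fact~\ref{fact:two} gives $c_j(R)\le4r_j$. Consequently
\[
u(R)=\sum_jz_jc_j(R)\le\frac4{\nu-1}\sum_jz_jc_j(E)\le\eta\,u(E).
\]

\emph{The resulting slack.} Let $S=S^*\setminus R$. If $\sigma_t=0$, then (S1) is immediate. Otherwise put $z=s(S^*,t)\ne0$ and $v=s(R,t)$. Since $0\le v\le z$, we have $|v|^2\le\langle z,v\rangle\le|z|^2$, and hence $|z-v|^2\le|z|^2-\langle z,v\rangle$. By \eqref{eq:angle}, $\langle z,v\rangle\ge|z|\,\sigma_t\cos\psi/\sqrt2$. Therefore
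\[
|z-v|\le|z|-\frac{\langle z,v\rangle}{2|z|}\le C_t-\frac{\kappa\cos\psi}{2\sqrt2}\,\lambda(t)\le C_t-16\lambda(t).\qedhere
\]
\end{proof}

The levels define a tree of intervals, which we call \emph{components}. The root is $\cT$. For a component $Q$, let $\lambda_Q=\min_{t\in Q}\lambda(t)$, and let $P_Q$ be the set of slots of $Q$ that attain this minimum. The children of $Q$ are the gaps of $(Q,P_Q)$.

A child $Q'$ of $Q$ satisfies $\lambda_Q\le\lambda_{Q'}/B$. Every neighbor of a component lies in $P_Q$ for some proper ancestor $Q$. Let $F_Q$ and $y_Q$ be the output of Lemma~\ref{lem:price} for $(Q,\lambda_Q)$. Although the tree can be deep, the prices of all its components can be charged to one feasible solution.

\begin{lemma}\label{lem:total}
$\sum_Q\lambda_Q\,y_Q(Q)\le2\OPT$, where the sum is over all components.
\end{lemma}

\begin{proof}
Let $k$ be a steady user with $W_k\subseteq Q$. Let $b_Q(k)$ be a most valuable demand among the null demand and the demands $F_{Q'}(k)$ for proper ancestors $Q'$ of $Q$. It is eligible for $(Q,\lambda_Q)$. By (P1), the demands $b_Q(k)$ have total size at most $5\lambda_Q/(B-1)\le\lambda_Q/2$ at any slot. Using (P2) and then (P1), and summing over steady users,
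\begin{align*}
\sum_{k:\,W_k\subseteq Q}\bigl(u_{F_Q(k)}-u_{b_Q(k)}\bigr)
&\ge\sum_{k:\,W_k\subseteq Q}\bigl(d_{F_Q(k)}-d_{b_Q(k)}\bigr)\,y_Q(W_k)\\
&\ge\tfrac12\lambda_Q\,y_Q(Q).
\end{align*}

For fixed $k$, the components containing $W_k$ form a path from the root. Along this path, the positive parts of $u_{F_Q(k)}-u_{b_Q(k)}$ sum to $\max_Qu_{F_Q(k)}$. Give every steady user a demand that attains this maximum. The resulting selection has utility at least $\frac12\sum_Q\lambda_Qy_Q(Q)$. Its total size at $t$ is at most $\sum_{Q\ni t}5\lambda_Q\le6\lambda(t)\le C_t$, so it is feasible.
\end{proof}

\subsection{Rounding the Small Demands of a Component}

We now enlarge the intervals of small demands so that each node of a splitting tree sees only constantly many endpoints. The number $a_i$ below will bound the loss from giving up demand $i$.

\begin{lemma}\label{lem:round}
Let $Q$ be an interval, $\emptyset\ne P\subseteq Q$, $\lambda\ge0$ and $y\in\RR^Q_+$. Let $A$ be a set of steady demands whose intervals lie in $Q$ and meet $P$, with $d(A,p)\le K\lambda$ for all $p\in P$. Let $0\le a_i\le d_i\,y(T_i)$ for $i\in A$. Then there are a splitting tree of $(Q,P)$, a subset $A'\subseteq A$, and sets $T_i\subseteq\widehat T_i\subseteq Q$ for $i\in A'$, such that:
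\begin{enumerate}
\item[(R1)] $a(A\setminus A')\le\eta\,a(A)+\eta\lambda\,y(Q)$;
\item[(R2)] for every $t$, the demands $i\in A'$ with $t\in\widehat T_i\setminus T_i$ have total size at most $2\lambda$;
\item[(R3)] every node or gap $I$ has a partition into at most $q_0$ intervals such that $\widehat T_i\cap I$ is a union of parts for each $i\in A'$ that is split at $I$ or at an ancestor of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lambda\,y(Q)=0$, then all $a_i$ vanish, and we take $A'=\emptyset$ and any tree. Otherwise define a measure $\mu$ supported on $P$. The mass of $p\in P$ is $y_p+y(Q)/|P|$ plus the total price of the gaps adjacent to $p$. All these masses are positive, and $Y=\mu(Q)\le3y(Q)$. Each gap that $T_i$ meets is adjacent to a slot of $T_i\cap P$, so $y(T_i)\le\mu(T_i)$ for $i\in A$.

\emph{The tree.} Divide $[0,Y)$ into consecutive half-open segments of lengths $\mu(p)$, in the order of the slots $p\in P$. Choose $\theta$ uniformly from $[0,Y)$. For $j\ge0$, let $P_j$ be the set of slots whose segment meets the grid $\theta+2^{-j}Y\ZZ$, and put $P_{-1}=\emptyset$. These sets increase with $j$ and eventually equal $P$.

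A \emph{cell of depth $j$} is a maximal interval of $Q\setminus P_j$. Cells of different depths are regarded as different, even if they are equal as sets. A cell of depth $j$ has measure at most $2^{-j}Y$ and contains at most one slot of $P_{j+1}$. Splitting each cell at that slot, when it exists, defines a splitting tree of $(Q,P)$.

\emph{Demands that are split too early.} Let $j(i)$ be the least $j$ for which $T_i$ meets $P_j$. Delete $i$ if $\mu(T_i)<\eta2^{-j(i)}Y$.

To bound the probability of this event, let $j^*$ be the largest $j\ge0$ with $\mu(T_i)<\eta2^{-j}Y$. If there is none, $i$ is never deleted. Otherwise $i$ is deleted only if $T_i$ meets $P_{j^*}$, which has probability at most $2^{j^*}\mu(T_i)/Y<\eta$. Fix $\theta$ so that the deleted demands have $a$-value at most $\eta\,a(A)$. The remaining set $A_1$ satisfies
\begin{equation}\label{eq:long}
2^{-j(i)}Y\le\mu(T_i)/\eta\qquad(i\in A_1).
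\end{equation}

\emph{Cells with a large error.} A demand $i\in A_1$ \emph{marks} those cells of depth $j(i)+c$ that $T_i$ meets but does not contain. There are at most two of them. Let $e(X)$ be the total size of the demands that mark the cell $X$. Let $E(X)$ be the sum of $e$ over $X$ and all cells of smaller depth containing $X$.

Call $X$ \emph{live} if $E(X)\le\lambda$. Call it \emph{stopped} if it is not live but all cells of smaller depth containing it are live. The stopped cells are pairwise disjoint, and every cell that is not live lies in a stopped cell of no greater depth. Let $\Omega$ be the union of the stopped cells. By \eqref{eq:long},
\begin{align*}
\lambda\,\mu(\Omega)&\le\sum_{Z\text{ stopped}}E(Z)\mu(Z)\le\sum_Xe(X)\mu(X)\\
&\le\frac{2^{1-c}}\eta\sum_{i\in A_1}d_i\,\mu(T_i)\le\frac{2^{1-c}}\eta K\lambda Y.
\end{align*}
The last step uses that $\mu$ is supported on $P$, where $d(A,p)\le K\lambda$.

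Obtain $A'$ from $A_1$ by deleting all demands whose interval lies in a stopped cell. Their $a$-value is at most
\[
\sum_{i\in A:\,T_i\subseteq\Omega}d_i\,\mu(T_i)\le K\lambda\,\mu(\Omega)\le\frac{6K^2}{2^c\eta}\,\lambda\,y(Q)\le\eta\lambda\,y(Q).
\]
This proves (R1).

\emph{Pieces of a stopped cell.} Let $Z$ be stopped. A demand of $A'$ that meets $Z$ is not contained in $Z$, so it contains a neighbor of $Z$ that belongs to $P$. These demands have total size at most $2K\lambda$. Each meets $Z$ in a prefix or a suffix, and so has at most one boundary between two consecutive slots of $Z$.

Scan these positions from left to right, adding up the sizes of the demands with a boundary there. When the sum exceeds $\lambda$, cut $Z$ at the current position and restart from zero. This divides $Z$ into at most $2K$ \emph{pieces}. For each piece, the demands of $A'$ that meet it without containing it have total size at most $\lambda$.

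\emph{Enlarging the intervals.} For $i\in A'$, start from $T_i$ and treat each cell $X$ marked by $i$ as follows. If $X$ is live, add $X$. Otherwise let $Z$ be the stopped cell containing $X$, and add $X\cap\pi$ for every piece $\pi$ of $Z$ that meets $T_i$. The result is $\widehat T_i$.

At a slot $t$, additions of the first kind have total size at most the sum of $e(X)$ over the live cells containing $t$. These cells form a chain, so the sum is at most $\lambda$. Additions of the second kind come from demands that meet the piece of $t$ without containing it. They also have total size at most $\lambda$. This proves (R2).

Finally, let $I$ be a node or a gap. If it is a node, choose $j$ so that $I$ is a cell of depth $j-1$ with split slot in $P_j$. If it is a gap, choose $j$ with $P_{j-1}=P$. In both cases $I$ is a cell of depth $j-1$, and the demands in (R3) have $j(i)\le j$.

The interval $I$ consists of fewer than $2^{c+1}$ slots of $P_{j+c}$ and at most $2^{c+1}$ cells of depth $j+c$. Take these slots and cells as parts, and subdivide each cell that is not live along the pieces of its stopped cell. There are at most $2^{c+1}(2K+1)=q_0$ parts. The set $\widehat T_i$ is a union of slots of $P_{j(i)+c}$, cells of depth $j(i)+c$, and intersections of non-live cells of that depth with pieces. Each of these meets $I$ in a union of parts, which proves (R3).
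\end{proof}

\subsection{A Nearly Optimal Plan}

\begin{lemma}\label{lem:plan}
Some plan has utility at least $(1-5\eta)\OPT$.
\end{lemma}

\begin{proof}
Take $S$ and the levels from Lemma~\ref{lem:slack}. A steady demand $i\in S$ \emph{belongs} to the unique component $Q$ with $T_i\subseteq Q$ and $T_i\cap P_Q\ne\emptyset$. It is \emph{small} if $d_i\le\lambda_Q$ and \emph{large} otherwise.

For each component $Q$, apply Lemma~\ref{lem:round} to $(Q,P_Q,\lambda_Q,y_Q)$ and its small demands, with
\[
a_i=\min\{u_i,\ d_i\,y_Q(T_i)\}.
\]
The hypothesis holds by (S2). Call the demands deleted by the lemma \emph{dropped}, and all other demands of $S$ \emph{retained}. By (R1) and Lemma~\ref{lem:total},
\begin{equation}\label{eq:loss}
\sum_{i\text{ dropped}}a_i\le3\eta\OPT.
\end{equation}
Replacing each gap by the tree of that child component joins the trees into one splitting tree of $(\cT,\cT)$.

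\emph{Rounded loads.} For a retained small demand of $Q$, round both coordinates of $s_i$ up to multiples of $\lambda_Q/N$. (If $\lambda_Q=0$, then $s_i=0$ and nothing is rounded.) Let $\widehat s_i(t)$ be this vector for $t\in\widehat T_i$ and zero elsewhere. For large and local demands put $\widehat s_i(t)=s_i(t)$. Always $\widehat s_i(t)\ge s_i(t)$, and by (R2),
\begin{equation}\label{eq:error}
\sum_{i\text{ retained and small in }Q}\bigl(\widehat s_i(t)-s_i(t)\bigr)\le3\lambda_Q\one.
\end{equation}

\emph{The moves.} Consider a node $(I,p)$ in the tree of a component $Q_r$, where $\cT=Q_1\supset\dots\supset Q_r$ is the path of components leading to it. Write $\lambda_j=\lambda_{Q_j}$, and note that $\lambda(p)=\lambda_r$.

We reset to $\lambda_r$ if $I=Q_r$ and keep otherwise, so that $F'=F_{Q_r}$. Let $M$ consist of the local demands of $S$ split at the node. On $I$, let $g$ be the sum of $\widehat s_i$ over the retained steady demands split at the node.

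Let $H$ be the set of retained demands that are split at this node or at an ancestor. A steady demand in $H$ is \emph{old} if it belongs to some $Q_j$ with $j\le r-2$. An old demand is \emph{forgotten} if its size is at most $\lambda_{r-2}$. Define
\[
f'(t)=7\lambda_r\one+\sum_{i\in H\text{ not forgotten}}\widehat s_i(t)\qquad(t\in I).
\]
Both $g$ and $f'$ vanish outside $I$.

Old demands exist only if $r\ge3$. An old demand that meets $Q_{r-1}$ contains a neighbor of $Q_{r-1}$, and these neighbors have level at most $\lambda_{r-2}$. Apply (S2) at the neighbors. Among the old demands that meet $Q_{r-1}$, at most $2K$ are not forgotten, and the forgotten ones have total size at most $4K\lambda_{r-2}$. Adding the errors \eqref{eq:error} of $Q_1,\dots,Q_{r-2}$ gives
\begin{equation}\label{eq:forget}
\sum_{i\text{ forgotten}}\widehat s_i(t)\le(4K+4)\lambda_{r-2}\one\le\lambda_r\one\qquad(t\in I).
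\end{equation}

\emph{The functions are profiles.} The constant term of $f'$ is one box. We count the other boxes.
\begin{itemize}
\item By (R3) for the node $I$, the small demands of $Q_r$ need at most $q_0$ boxes. By (R3) for the gap $Q_r$, so do those of $Q_{r-1}$. Each box value is a sum of at most $N$ rounded vectors of one level, and so lies in $V$.
\item A large demand of $Q_r$ in $H$ that meets $I$ contains $p$ or a neighbor of $I$ in $P_{Q_r}$. By (S2), there are at most $3K$ such demands.
\item A large demand of $Q_{r-1}$ that meets $I$ contains a neighbor of $Q_r$ in $P_{Q_{r-1}}$. There are at most $2K$ such demands.
\item The old demands that are not forgotten are large, and at most $2K$ of them meet $I$.
\item If a local demand in $H$ meets $I$, its window contains $p$ or a neighbor of $I$. There are at most $3w$ such demands, and each needs at most $w$ boxes.
\end{itemize}
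The total is at most $q$. In the same way, $g$ needs at most $q_0+K$ boxes.

\emph{The moves are valid.} Let $f$ be the profile passed down by the parent node, with $f=0$ at the root. If the parent lies in the same component, or if there is no parent, then \eqref{eq:dom} follows directly from the definitions. Otherwise $I=Q_r$ and the parent lies in $Q_{r-1}$. On $I$ we then have
\[
f+5\lambda_r\one+g+s(M,\cdot)\le(7\lambda_{r-1}+5\lambda_r)\one+\sum_{i\in H}\widehat s_i\le f',
\]
by \eqref{eq:forget} and $7\lambda_{r-1}\le\lambda_r$. Moreover, \eqref{eq:error} gives
\[
f'(p)\le s(S,p)+\Bigl(7\lambda_r+3\sum_{j\le r}\lambda_j\Bigr)\one\le s(S,p)+11\lambda(p)\one.
\]
Since $11\sqrt2<16$, condition \eqref{eq:cap} follows from (S1).

\emph{Utility.} At each node, the retained steady demands of positive gain that are split there fit under $g$. Hence the utility of the plan is at least $1-\eta$ times the sum of three quantities: the utility of the local demands of $S$, the utility of all defaults, and the positive gains of the retained steady demands.

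Let $i\in S$ be a steady demand of user $k$ that belongs to $Q$. The default of $k$ is $F_Q(k)$. If $i$ is retained, the utility of this default plus the positive part of the gain of $i$ is at least $u_i$. If $i$ is dropped, it is eligible for $(Q,\lambda_Q)$. Then (P2) gives $u_{F_Q(k)}\ge u_i-d_i\,y_Q(T_i)$, and so $u_{F_Q(k)}\ge u_i-a_i$. By \eqref{eq:loss}, the plan has utility at least
\[
(1-\eta)\bigl(u(S)-3\eta\OPT\bigr)\ge(1-5\eta)\OPT.\qedhere
\]
\end{proof}

\section{CSP at the Right Angle}\label{sec:right}

For constant $m$, the PTAS of~\cite{KKEC} covers the closed quadrant. For unbounded $m$ this is impossible, even with the simplest users. A very large real demand makes a slot sensitive only to the real parts of the other demands, and a very large imaginary demand does the opposite. The two parts can then encode unrelated constraints.

\begin{theorem}\label{thm:hard}
Unless {\rm P${}={}$NP}, first-quadrant CSP with $m$ part of the input has no PTAS, even if all capacities are equal and every user has one demand, which is constant on its interval.
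\end{theorem}

\begin{proof}
Unless P${}={}$NP, there is no PTAS for maximum satisfiability with at most two literals per clause and at most three occurrences per variable~\cite{BK}. Take such a formula with $n$ variables and $\ell$ nonempty clauses, and let $\tau$ be its optimum. Then $n\le2\ell$ and $\tau\ge\ell/2$. After flipping variables, each variable has at most one negative occurrence.

Give negative occurrences weight $3$ and positive ones weight $1$. Call a set of occurrences \emph{consistent} if it has weight at most $3$ in each variable and at most one member in each clause. A consistent set contains no opposite literals, so it yields an assignment satisfying at least as many clauses as it has members. Conversely, choosing one true literal from each satisfied clause gives a consistent set. Thus the largest consistent set has $\tau$ members.

Let $m=n+\ell$ and $M=9n+1$. Slot $a$ represents variable $a$, and slot $n+b$ represents clause $b$. An occurrence of weight $\omega$ of variable $a$ in clause $b$ becomes a user with utility $1$, interval $[a,n+b]$, and value
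\[
(\omega M^a,\ M^{\ell+1-b}).
\]
Define thresholds $\theta_a=4M^a-1$ and $\theta_{n+b}=2M^{\ell+1-b}-1$. For a set of occurrences, let $x_t$ be the real part of its load if $t\le n$, and the imaginary part if $t>n$.

At slot $a$, the other variables contribute at most $9nM^{a-1}<M^a$ to $x_a$. At slot $n+b$, the other clauses contribute at most $3nM^{\ell-b}<M^{\ell+1-b}$ to $x_{n+b}$. Hence the consistency condition represented by slot $t$ holds if and only if $x_t\le\theta_t$.

Let $Z$ be the total size of all occurrence demands, and put $\Gamma=Z^2+\max_t\theta_t$. Every capacity is $\Gamma+\frac12$. For each slot $t$, add a \emph{guard} with utility $3$ and interval $\{t\}$. Its value is $(\Gamma-\theta_t,0)$ if $t\le n$ and $(0,\Gamma-\theta_t)$ otherwise. All numbers have polynomially many bits.

Suppose the guard of $t$ is selected. If $x_t\le\theta_t$, the squared magnitude of the load is at most $\Gamma^2+Z^2\le(\Gamma+\frac12)^2$. Otherwise the magnitude is at least $\Gamma+1$. So a guarded slot is feasible exactly when its consistency condition holds.

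All guards together with a largest consistent set are therefore feasible, with utility $3m+\tau$. Conversely, take a feasible selection of utility $U$. For every missing guard, delete the at most three occurrences of its variable or clause. At least $U-3m$ occurrences remain, and they are consistent. Since $3m\le18\tau$, a $(1-\epsilon,1)$-approximation yields an assignment satisfying at least $(1-19\epsilon)\tau$ clauses.
\end{proof}

A small violation of the capacities removes this obstacle.

\begin{theorem}\label{thm:bi}
Let $w\ge1$ and $\epsilon\in(0,1)$. For $(w,\frac\pi2)$-regular first-quadrant instances with any number of time slots, a $(1-\epsilon,1+\epsilon)$-approximation can be computed in time $L^{\mathrm{poly}(w,1/\epsilon)}$.
\end{theorem}

\begin{proof}
Run Algorithm~1 with $\kappa=\lceil23/\epsilon\rceil$ and with $(1+\epsilon)C_t$ in \eqref{eq:cap}. In place of Lemma~\ref{lem:slack}, let $S$ be optimal for the pooled instance with the original capacities. Let $\lambda(t)$ be the largest level with $\kappa\lambda(t)\le d(S,t)$.

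Either $d(S,t)=0$ or $d(S,t)<\kappa B\lambda(t)\le K\lambda(t)$, so (S2) holds. Since $d(S,t)\le\sqrt2\,C_t$, we have $16\lambda(t)\le\epsilon C_t$. This gives (S1) for the enlarged capacities. It also gives the inequality $6\lambda(t)\le C_t$ used in Lemma~\ref{lem:total}. The rest of the analysis is unchanged.
\end{proof}

\section{Conclusion}\label{sec:concl}

A constant horizon is not needed for a PTAS for first-quadrant complex-demand scheduling. It suffices that each user either stays within a window of constant length, or offers constant demands on one interval at angles bounded away from $\frac\pi2$ to all other demands. The bound on the angle cannot be dropped unless P${}={}$NP.

The degree of our polynomial is large, and we have not tried to reduce it. The reduction in Theorem~\ref{thm:hard} uses exponentially large numbers, so the right angle remains open for polynomially bounded data. It is also open whether the PTAS extends to long demands whose starting time may be shifted by a constant number of slots.

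\end{document}
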